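\documentclass{amsart}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Uniformly convergent expansion for inverse moments]{Uniformly convergent expansion for inverse moments of binomial and Poisson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inverse moments of any real order $r>0$ of binomial and Poisson distributions are expanded in convergent series with positive terms. The first $k$ terms use the same central moments as the first $2k$ terms of \v Znidari\v c's asymptotic expansion, and are at least as accurate. The remainder is determined up to a factor which tends to one as $k\to\infty$, uniformly in the parameters of the distribution. For fixed $r$, the largest relative error over all parameters is asymptotic to $2^{-k}(k\log k)^r/(\Gamma(r+1)\sqrt{2\pi k})$. For a distribution on the nonnegative integers whose generating function is dominated by that of the Poisson distribution with the same mean, the remainder is at most $C_r\sqrt k$ times the Poisson remainder, and the order of this factor is sharp.
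\end{abstract}

\maketitle

\section{Introduction}

Inverse moments are needed whenever one divides by a random count, for instance in life testing or when averaging over a sample of random size; see \cite{Stephan,Grab,Audenaert}. They rarely have a closed form, and the usual expansions are useful only in a part of the parameter range. One would like to have a single expansion, with a known error, which serves in the whole range.

For a binomial variable $X$ with parameters $n$ and $0<p<1$ we write $q=1-p$ and $m=np$. A Poisson variable with mean $m$ is denoted by $\Pi_m$. For real $r>0$ the quantities to be expanded are
\begin{equation}
f_r(n)=\E[X^{-r};X>0],\qquad g_r=\E[\Pi_m^{-r};\Pi_m>0].
\end{equation}
Division by $1-q^n$ or $1-\e^{-m}$ gives the inverse moments of the positive distributions and does not change relative errors. We shall write $f_r(n)$ as a sum of positive terms, the first being $np/(np+q)^{r+1}$, and prove that for $1\le k<n$ the remainder after $k$ terms is
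\begin{equation}
R_k=q^n\,\frac{\PP(X>k)}{\PP(X\le k)}\,
\frac{(2\log(1+\xi))^r}{\Gamma(r+1)}
\left\{1+\mathcal O\left(\frac1{\log(k+1)}\right)\right\}.
\label{eq:intro1}
\end{equation}
Here $\xi$ is the positive root of $q\xi^2+(np+q-k)\xi=k$, and the implied constant depends on $r$ only. A consequence is that, for fixed $r$ and $k\to\infty$,
\begin{equation}
\sup_{n,p}\frac{R_k}{f_r(n)}\sim
\frac{(k\log k)^r}{\Gamma(r+1)\sqrt{2\pi k}}\;2^{-k}.
\label{eq:intro2}
\end{equation}
Thus $(1+o(1))\log_2(1/\delta)$ terms give relative accuracy $\delta$, whatever $n$ and $p$ are. The idea is simple. An expansion in central moments replaces $x^{-r-1}$ by its Taylor polynomial at one point, and the Taylor series diverges far from that point. We let the polynomial touch $x^{-r-1}$ at $k$ points, which spread out with the distribution.

Let us compare this with earlier work. Stephan~\cite{Stephan} gave factorial series for the binomial case; they converge slowly when $p$ is small \cite{Audenaert}. Asymptotic expansions for $r=1$ are due to Marciniak and Weso\l owski~\cite{MW} and to Rempa\l a~\cite{Rempala}, and Jones and Zhigljavsky~\cite{JZ} treated the Poisson case. \v Znidari\v c~\cite{Z} covered all real $r>0$ by the partial sums
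\begin{equation}
Z_M=\frac{np}{(np+q)^{r+1}}\sum_{j=0}^{M-1}(-1)^j\binom{r+j}{j}\frac{\mu_j(n-1)}{(np+q)^j},
\label{eq:Z}
\end{equation}
where $\mu_j(n-1)$ are the binomial central moments for $n-1$ trials. His main theorem says that for fixed $p$ and $M$ the relative error of $Z_M$ is $\mathcal O(n^{-\lceil M/2\rceil})$. Further expansions of fixed order, also for other distributions, are in \cite{WW,Yu,CG}, and first order approximations for general sums are in \cite{GP,Sung}. Closest to our aim is Audenaert~\cite{Audenaert}, who pointed out that the earlier series do not perform well on the whole interval $0<p<1$. He expanded $f_r(n)$ in shifted Poisson inverse moments, which have to be computed separately. His bound for the absolute error at order $k$, taken from Barbour~\cite{Barbour}, is $2^{2k-1}(1-\e^{-m})p^k$. It tends to zero only for $p<1/4$, and for larger $p$ his evidence is numerical.

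Our partial sums are Gauss quadratures. That such quadratures give extremal bounds from given moments is the classical theory of Chebyshev, Markov and Stieltjes \cite{KS,Szego}. See \cite{Lew,Pittenger} for bounds on inverse moments, and \cite{Alhaidari} for Gauss summation with Charlier and Krawtchouk weights. The ratio $q^n/\PP(X\le k)$, which governs the case $r=0$, is known from the study of bits with limited independence~\cite{BGP}. What we add is the evaluation of the remainder for every $r>0$, uniformly in $k$, $n$ and $p$, the worst case \eqref{eq:intro2}, and a comparison theorem for other distributions. Our $k$-th partial sum always lies between $Z_{2k}$ and $f_r(n)$. We do not claim that it is more accurate than every other known approximation at each individual $(n,p)$.

Section~\ref{sec:bin} deals with the binomial distribution and section~\ref{sec:poi} with the Poisson distribution. In section~\ref{sec:gen} we bound the remainder for distributions whose generating function is dominated by the Poisson one. The bound holds for all $k$ for integer-valued variables, in particular for arbitrary sums of independent indicators, and for $k$ up to the mean for variables with values in $\{0\}\cup[1,\infty)$. Throughout, $C_r$ and $C_a$ denote positive constants which depend only on the subscript and may change from line to line, and $H_k=1+\frac12+\dots+\frac1k$, $H_0=0$.

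\section{Convergent Expansion for Binomial Distribution}
\label{sec:bin}

We begin with the function which takes the place of the inverse powers. Let $\eta_1,\eta_2,\dots$ be independent exponential variables with mean one. For a list $\by=(y_1,\dots,y_d)$ of positive numbers and $r\ge0$ put
\begin{equation}
S(\by)=\sum_{j=1}^d\frac{\eta_j}{y_j},\qquad
D_r(\by)=\frac{\E\,S(\by)^r}{\Gamma(r+1)}.
\label{eq:D}
\end{equation}
Several arguments of $D_r$ are joined into one list. For distinct $y_j$, partial fractions in the Laplace transform show that $S(\by)$ has density $\sum_j y_j\e^{-y_jt}\prod_{i\ne j}y_i/(y_i-y_j)$. Hence
\begin{equation}
D_r(\by)=\sum_{j=1}^d y_j^{-r}\prod_{i\neq j}\frac{y_i}{y_i-y_j}
=(-1)^{d-1}y_1\cdots y_d\;[y_1,\dots,y_d]\,x^{-r-1},
\label{eq:divdiff}
\end{equation}
where the bracket is the divided difference. By continuity the last expression is also valid for repeated nodes. For integer $r$, $D_r(\by)$ is the coefficient of $s^r$ in $\E\,\e^{sS(\by)}=\prod_j(1-s/y_j)^{-1}$. With $\tau=\sum_j1/y_j$, the variable $S(\by)$ has mean $\tau$ and is a convex combination of the variables $\tau\eta_j$. Two applications of Jensen's inequality therefore show that
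\begin{equation}
D_r(\by)\ \text{ lies between }\ \tau^r\ \text{ and }\ \tau^r/\Gamma(r+1).
\label{eq:jensen}
\end{equation}

For the moment let $X$ be any variable with values in $\{0\}\cup[1,\infty)$, with mean $m>0$ and all moments finite, and let $f_r=\E[X^{-r};X>0]$. Let $N\le\infty$ be the number of support points of the measure $\nu(\mathrm dx)=x\,\PP(X\in\mathrm dx)$. For finite $k\le N$ let
\begin{equation}
P_k(x)=\prod_{j=1}^k\left(1-\frac{x}{x_{k,j}}\right),\qquad \bx_k=(x_{k,1},\dots,x_{k,k}),
\end{equation}
be the polynomial of degree $k$ with $P_k(0)=1$ which is orthogonal with respect to $\nu$ to all polynomials of lower degree. We use the following standard facts \cite[\S\S3.3, 3.4, 3.41]{Szego}. The zeros satisfy $1\le x_{k,1}<\dots<x_{k,k}$, and $P_{k-1}$ and $P_k$ have no common zero. There are weights $\omega_{k,j}>0$ such that
\begin{equation}
\E[XQ(X)]=\sum_{j=1}^k\omega_{k,j}Q(x_{k,j})\qquad\text{whenever }\deg Q\le2k-1.
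\label{eq:gauss}
\end{equation}
If $k<N$, there is a support point strictly below the first zero and strictly between any two zeros. For integer-valued $X$ this gives $x_{k,j}>j$. Define
\begin{equation}
G_k=\sum_{j=1}^k\omega_{k,j}\,x_{k,j}^{-r-1},\qquad R_k=f_r-G_k,\qquad
\eps_k=\E[P_k(X);X>0].
\end{equation}
Then $G_0=0$, and $G_k$ depends only on the first $2k$ moments of $X$. If $N$ is finite, then $G_N=f_r$, and we put $G_k=f_r$ and $R_k=0$ for $k>N$. The first lemma is classical quadrature theory, written for the function $x^{-r-1}$.

\begin{lemma}
\label{lem:quad}
Let $r\ge0$ and $1\le k\le N$.
\begin{enumerate}
\item[(a)] The remainder is
\[
R_k=\E[P_k(X)D_r(X,\bx_k);X>0]=\E[P_k(X)^2D_r(X,\bx_k,\bx_k);X>0].
\]
\item[(b)] If $\deg Q\le 2k-1$ and $Q(x)\le x^{-r-1}$ for $x>0$, then $\E[XQ(X)]\le G_k$. In particular, for any positive $\by=(y_1,\dots,y_k)$,
\begin{equation}
R_k\le\E\biggl[\prod_{j=1}^k\Bigl(1-\frac X{y_j}\Bigr)^2D_r(X,\by,\by);X>0\biggr].
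\label{eq:trial}
\end{equation}
\item[(c)] $G_k-G_{k-1}=(\eps_{k-1}-\eps_k)D_r(\bx_{k-1},\bx_k)>0$.
\item[(d)] $G_k$ is the least value of $\E[\hat X^{-r};\hat X>0]$ over all variables $\hat X\geq0$ having the same first $2k$ moments as $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_\by$ and $h_\by$ be the polynomials of degrees at most $k-1$ and $2k-1$ which interpolate $x^{-r-1}$ at $\by$ and at $(\by,\by)$, respectively. Newton's remainder formula and \eqref{eq:divdiff} give, for $x>0$,
\begin{align*}
x^{-r}-xL_\by(x)&=\prod_j(1-x/y_j)\,D_r(x,\by),\\
x^{-r}-xh_\by(x)&=\prod_j(1-x/y_j)^2D_r(x,\by,\by)\ge0.
\end{align*}
By \eqref{eq:gauss}, $\E[XL_{\bx_k}(X)]=\E[Xh_{\bx_k}(X)]=G_k$, which proves (a). Part (b) follows from \eqref{eq:gauss} and the positivity of the weights; for \eqref{eq:trial} take $Q=h_\by$.

The difference of the rules \eqref{eq:gauss} with $k$ and $k-1$ nodes is a linear functional on $2k-1$ distinct nodes which annihilates polynomials of degree at most $2k-3$. It is therefore a multiple of the divided difference at these nodes. Applying it to $P_{k-1}^2$ shows that the multiple is positive. So $G_k-G_{k-1}=wD_r(\bx_{k-1},\bx_k)$ with $w>0$ independent of $r$. For $r=0$ we have $D_0=1$ and $R_k=\eps_k$, so $w=\eps_{k-1}-\eps_k$. This is (c).

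In (d), $\E[\hat X^{-r};\hat X>0]\ge\E[\hat Xh_{\bx_k}(\hat X)]=G_k$. For equality put mass $\omega_{k,j}/x_{k,j}$ at each $x_{k,j}$ and the rest at $0$. These masses have sum at most $\PP(X>0)$ by (a) with $r=0$, and the moments agree by \eqref{eq:gauss}.
\end{proof}

In the rest of this section $X$ is binomial. Then $N=n$, and $\nu/m$ is the law of $1+Y$, where $Y$ is binomial with $n-1$ trials. Thus $G_k$ is built from $np$, $np+q$ and the central moments $\mu_j(n-1)$ with $j\le2k-1$, exactly the data entering $Z_{2k}$. Define the shifted Krawtchouk polynomials by
\begin{equation}
\sum_{k\ge0}K_k(x)z^k=(1-qz)^{x-1}(1+pz)^{n-x}.
\label{eq:K}
\end{equation}
The leading coefficient of $K_k$ is $(-1)^k/k!$. The next lemma gives the remainder exactly.

\begin{lemma}
\label{lem:exact}
For $0\le k\le n$ we have $P_k=K_k/K_k(0)$ and
\begin{equation}
\eps_k=q^n\,\frac{\PP(X>k)}{\PP(X\le k)}.
\label{eq:eps}
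\end{equation}
For $1\le k<n$,
\begin{equation}
R_k=\frac{\eps_k}{\Gamma(r+1)}\,\E(S+U)^r,
\label{eq:exact}
\end{equation}
where $S=S(\bx_k)$, and $U$ is independent of $S$ with probability density
\begin{equation}
\psi(t)=\mathrm{const}\cdot\e^{-t}(1-\e^{-t})^k(q+p\e^{-t})^{n-1-k},\qquad t>0.
\label{eq:psi}
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{eq:K}, $K_k(0)=q^{k-n}\PP(X\le k)$, and $K_n$ vanishes at $1,\dots,n$. This settles $k=n$. Furthermore,
\[
\sum_kz^k\,\E[K_k(1+Y)u^Y]=(q+pu+pqz(1-u))^{n-1}.
\]
For $k<n$ this gives
\begin{equation}
\E\left[X\frac{K_k(X)}{K_k(0)}u^X\right]
=\frac{q^n}{\PP(X\le k)}\,n\binom{n-1}{k}p^{k+1}u(1-u)^k(q+pu)^{n-1-k}.
\label{eq:rodrigues}
\end{equation}
The zero of order $k$ at $u=1$ proves orthogonality. Put $u=\e^{-t}$ and integrate over $t>0$. The left side gives $\eps_k$. On the right side the substitution $v=p(1-\e^{-t})$ leads to $n\binom{n-1}k\int_0^pv^k(1-v)^{n-1-k}\dd v=\PP(X>k)$. This proves \eqref{eq:eps} and shows that $\E[XP_k(X)\e^{-tX}]=\eps_k\psi(t)$. By \eqref{eq:D},
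\[
\Gamma(r+1)D_r(x,\bx_k)=\int_0^\infty x\e^{-tx}\,\E(S+t)^r\dd t .
\]
Inserting this into the first formula of Lemma~\ref{lem:quad}(a) gives \eqref{eq:exact}.
\end{proof}

We now show that $S$ and $U$ concentrate at one and the same point. For $1\le k<n$ let $\xi$ be the positive solution of
\begin{equation}
q\xi+\frac{m\xi}{1+\xi}=k,\qquad\text{equivalently}\qquad q\xi^2+(m+q-k)\xi=k,
\label{eq:xi}
\end{equation}
and put
\[
\ell=\log(1+\xi),\qquad\sigma=\min\{1,\xi/\sqrt k\}.
\]
The function $q\xi+m\xi/(1+\xi)$ is increasing, is at most $(m+1)\xi$, and is at least $k$ at $\xi=k$ because $n\ge k+1$. Also, $\xi/\log(1+\xi)$ is increasing. Therefore
\begin{equation}
\frac k{m+1}\le\xi\le k,\qquad
\frac\sigma\ell\le\frac1{\log(1+\sqrt k)}\le\frac2{\log(k+1)}.
\label{eq:xibounds}
\end{equation}

\begin{lemma}
\label{lem:S}
For $1\le k<n$ we have $\ell/2\le\E S\le\ell/\log2$, and $\E|S-\ell|^a\le C_a\sigma^a$ for every $a\ge1$.
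\end{lemma}

\begin{proof}
We trap consecutive ratios in a three-term recurrence between roots of quadratics, a device familiar from Bessel functions~\cite{Amos}. From \eqref{eq:K} one checks the difference equation
\[
p(n-x)\{K_k(x+1)-K_k(x)\}-q(x-1)\{K_k(x)-K_k(x-1)\}=-kK_k(x).
\]
Write $x_j=x_{k,j}>1$ and, for $s\ge-1$,
\[
d_s=\log\frac{P_k(-s-1)}{P_k(-s)}=\sum_j\log\left(1+\frac1{x_j+s}\right),
\]
which decreases in $s$. At $x=-s$, $s\ge0$, the difference equation reads
\[
q(s+1)(\e^{d_s}-1)+(m+ps)(1-\e^{-d_{s-1}})=k.
\]
Let $\Phi_s(y)=q(s+1)(\e^y-1)+(m+ps)(1-\e^{-y})$, which increases in $s\ge0$ and in $y>0$. Define $\ell_s$ by $\Phi_s(\ell_s)=k$, so that $\ell_0=\ell$. Then $\Phi_s(d_s)\le k\le\Phi_s(d_{s-1})$, whence
\begin{equation}
\ell_2\le d_1\le\ell_1\le d_0\le\ell.
\label{eq:chain}
\end{equation}
Since $\E S=\sum_j1/x_j$, we have $d_0\le\E S\le d_0/\log2\le\ell/\log2$. The inequality $\Phi_1(\log(1+\xi/2))\le k$ reduces to $p(1+\xi)\le m$, which holds because $1+\xi\le k+1\le n$. Hence $\E S\ge\ell_1\ge\log(1+\xi/2)\ge\ell/2$.

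With $y=\ell_s\le\ell$, implicit differentiation gives
\[
-\frac{\mathrm d\ell_s}{\mathrm ds}
=\frac{q(\e^y-1)+p(1-\e^{-y})}{q(s+1)\e^y+(m+ps)\e^{-y}}.
\]
This is at most $1$, since $p(\e^y-1)\le p\xi\le m$. It is also at most $\xi^2/k$, since the numerator is at most $\xi$ and the denominator is at least $\Phi_s(y)/(\e^y-1)\ge k/\xi$. So $\ell-\ell_s\le s\sigma^2$. By \eqref{eq:chain},
\[
\frac14\sum_jx_j^{-2}\le-\sum_j\log\bigl(1-(x_j+1)^{-2}\bigr)=d_0-d_1\le2\sigma^2 .
\]
Moreover $0\le\E S-d_0\le\frac12\sum_jx_j^{-2}\le4\sigma^2$ and $0\le\ell-d_0\le\sigma^2$, so $|\E S-\ell|\le4\sigma$. The cumulant of $S$ of order $i\ge2$ is $(i-1)!\sum_jx_j^{-i}\le(i-1)!\,(8\sigma^2)^{i/2}$. Hence the central moment of any even order $a$ is at most $C_a\sigma^a$, and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:U}
For $1\le k<n$ and every $a\ge1$ we have $\E|U-\ell|^a\le C_a\sigma^a$.
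\end{lemma}

\begin{proof}
With $z=\e^t-1$, equations \eqref{eq:psi} and \eqref{eq:xi} give
\[
\frac{\psi'(t)}{\psi(t)}=-1+\frac kz-\frac{(n-1-k)p}{1+qz}
=\frac{\xi-z}{z}\cdot\frac{qz+k/\xi}{qz+1}.
\]
So $\psi$, extended by zero to $t\le0$, is unimodal with mode $\ell$. In particular $\psi(\ell\pm\sigma)\le1/\sigma$.

Put $\delta=|t-\ell|$ and $v=\xi/(1+\xi)$, so that $\sigma/2\le v\le1$. For $t>\ell$ we have $z-\xi\ge(1+\xi)\delta$, and for $0<t<\ell$ we have $\xi-z\ge(1+z)\delta$. In both cases $|\xi-z|/z\ge\delta/(\delta+v)$. The second factor is at least $1$ because $\xi\le k$. It is also at least $k/(\xi(1+z))\ge kv\e^{-\delta}/\xi^2$. Together these bounds show that it is at least $v\e^{-\delta}/\sigma^2$. Consequently
\[
\left|\frac{\psi'}{\psi}\right|\ge\frac{\delta v}{\delta+v}\,\frac1{\e\sigma^2}\ge\frac1{9\sigma}
\quad(\sigma\le\delta\le1),\qquad
\left|\frac{\psi'}{\psi}\right|\ge\frac12\quad(\delta\ge1).
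\]
Integrating these inequalities outwards from $\ell\pm\sigma$, we obtain
\[
\E|U-\ell|^a\le\sigma^a+\frac2\sigma\int_\sigma^1\delta^a\e^{-\frac{\delta-\sigma}{9\sigma}}\dd\delta
+\frac2\sigma\,\e^{-\frac{1-\sigma}{9\sigma}}\int_1^\infty\delta^a\e^{-\frac{\delta-1}2}\dd\delta
\le C_a\sigma^a. \qedhere
\]
\end{proof}

It remains to estimate $\eps_k$. Let $e_k(m)=\sum_{j\le k}m^j/j!$. The Poisson limit of \eqref{eq:eps} is
\begin{equation}
\tilde\eps_k=\frac{\PP(\Pi_m>k)}{e_k(m)}
=\frac1{\PP(\Pi_m\le k)}\sum_{j>k}2^{-j}\,\PP(\Pi_{2m}=j).
\label{eq:epsP}
\end{equation}

\begin{lemma}
\label{lem:eps}
For $1\le k<n$ we have $\eps_k\le\PP(X>k)/e_k(m)$ and $\eps_k\le2^{-k}$. If $m\le k$, then also $\eps_k\le\tilde\eps_k$.
\end{lemma}

\begin{proof}
We have $\eps_k=\PP(X>k)/A_k$ with $A_k=\sum_{j\le k}\binom nj(p/q)^j$. As a power series in $p$, $A_k$ has nonnegative coefficients and agrees with $A_n=(1-p)^{-n}$ up to order $p^k$. Hence $A_k\ge\sum_{j\le k}\binom{n+j-1}jp^j\ge e_k(m)$. For $m\ge k$ this already gives $\eps_k\le2^{-k}$, because $e_k(k)\ge\sum_j\binom kj$.

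Let $m\le k$. By Hoeffding's theorem \cite[Theorem 4]{Hoeffding}, among sums of a given number of independent indicators with total mean $m$, the probability of exceeding an integer $k\ge m$ is largest when the indicators are identically distributed. Adding more and more zero indicators to $X$ gives $\PP(X>k)\le\PP(\Pi_m>k)$, so $\eps_k\le\tilde\eps_k$. Finally $\PP(\Pi_m\le k)\ge\PP(\Pi_k\le k)\ge\frac12$ by \cite{Teicher}, and \eqref{eq:epsP} gives $\tilde\eps_k\le2^{-k}$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:bin}
Let $X$ be binomial with $n\ge1$ and $0<p<1$, and let $\bx_k$ be the zeros of the polynomial $K_k$ in \eqref{eq:K}. For every real $r>0$,
\begin{equation}
f_r(n)=\sum_{k=1}^n\frac{q^n\,\PP(X=k)}{\PP(X\le k-1)\,\PP(X\le k)}\;D_r(\bx_{k-1},\bx_k).
\label{eq:series}
\end{equation}
All terms are positive, and the sum of the first $k$ of them is $G_k$. For $1\le k<n$ the remainder is
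\begin{equation}
R_k=\theta\,q^n\frac{\PP(X>k)}{\PP(X\le k)}\,\frac{(2\log(1+\xi))^r}{\Gamma(r+1)},
\label{eq:main}
\end{equation}
where $\xi$ is given by \eqref{eq:xi} and the factor $\theta=\theta(r,k,n,p)$ satisfies
\begin{equation}
\theta\ge\frac1{C_r},\qquad|\theta-1|\le\frac{C_r}{\log(k+1)}.
\label{eq:theta}
\end{equation}
In addition, there is the explicit bound
\begin{equation}
R_k\le1.13\,(2H_{k+1})^r\min\{2^{-k},\,k!/m^k\}.
\label{eq:explicit}
\end{equation}
\end{theorem}

\begin{proof}
Equation \eqref{eq:series} follows from Lemma~\ref{lem:quad}(c), from \eqref{eq:eps} and from $G_n=f_r(n)$. By \eqref{eq:exact}, equation \eqref{eq:main} holds with $\theta=\E W^r$, where $W=(S+U)/(2\ell)$. For $w\ge0$ we have $|w^r-1|\le C_r(|w-1|+|w-1|^{r+1})$. Lemmas~\ref{lem:S} and~\ref{lem:U} together with \eqref{eq:xibounds} therefore give $|\theta-1|\le C_r\sigma/\ell\le C_r/\log(k+1)$. Also $\theta\ge\E S^r/(2\ell)^r\ge1/C_r$, by \eqref{eq:jensen} and $\E S\ge\ell/2$.

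The last factor in \eqref{eq:psi} is nonincreasing. So $U$ is stochastically smaller than a variable with density $(k+1)\e^{-t}(1-\e^{-t})^k$. Such a variable is the maximum of $k+1$ independent exponentials and has the law of $S(1,2,\dots,k+1)$. Since $x_{k,j}>j$, we get from \eqref{eq:exact}
\begin{equation}
R_k\le\eps_kD^*,\qquad D^*=D_r(1,\dots,k,1,\dots,k+1).
\label{eq:Dstar}
\end{equation}
Now \eqref{eq:explicit} follows from \eqref{eq:jensen}, from $1/\Gamma(r+1)<1.13$ and from Lemma~\ref{lem:eps}.
\end{proof}

For integer $r$ the zeros need not be computed, because $D_r(\bx_{k-1},\bx_k)$ is the coefficient of $s^r$ in $1/(P_{k-1}(s)P_k(s))$. Each term is then a rational function of $n$ and $p$. With $c=m+q$ we have $K_1(x)=c-x$ and
\[
2K_2(x)=(x-c)^2-(q-p)(x-c)-(n-1)pq.
\]
The first term is $G_1=m/c^{r+1}$ for every $r$. Putting $b=2K_2(0)=m(m-p)+2qc$, we get for instance
\begin{equation}
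f_1(n)=\frac m{c^2}+\frac{qm(m-p)}{bc}\left(\frac1c+\frac{2c+q-p}b\right)+\cdots .
\end{equation}
The series is asymptotic both for large and for small mean, uniformly in $p$.

\begin{corollary}
\label{cor:asym}
For all $r>0$, $n\ge1$, $0<p<1$ and $k\ge1$ we have $Z_{2k}\le G_k\le f_r(n)$, and
\begin{equation}
\frac{R_k}{f_r(n)}\le
\begin{cases}
C_r\,k^r(kq/m)^k&\text{if }m\ge2k,\\[2pt]
C_r\,(\log(k+1))^r\,m^k/(k+1)!&\text{if }m\le1.
\end{cases}
\label{eq:twoends}
\end{equation}
\end{corollary}

\begin{proof}
We have $Z_{2k}=\E[XQ(X)]$, where $Q$ is the Taylor polynomial of degree $2k-1$ of $x^{-r-1}$ at $c$. Since the derivatives of even order of $x^{-r-1}$ are positive, $Q(x)\le x^{-r-1}$ for $x>0$. So $Z_{2k}\le f_r(n)$, and for $k\le n$ Lemma~\ref{lem:quad}(b) gives $Z_{2k}\le G_k$. For \eqref{eq:twoends} we may assume $k<n$. We use \eqref{eq:main} and
\begin{equation}
f_r(n)\ge G_1\ge m/(m+1)^{r+1}.
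\label{eq:lower}
\end{equation}
If $m\ge2k$, then $\eps_k\le(q/p)^k/\binom nk\le(kq/m)^k$ and $\ell\le\xi\le k/(m-k)\le2k/m$. If $m\le1$, we use $\eps_k\le\PP(X>k)\le m^{k+1}/(k+1)!$ and $\ell\le\log(k+1)$.
\end{proof}

In contrast, the sums $Z_M$ diverge as $M\to\infty$ whenever $n\ge2c$, hence for every fixed $p<\frac12$ and large $n$. Indeed, in that case $\mu_{2j}(n-1)\ge p^{n-1}(n-c)^{2j}\ge p^{n-1}c^{2j}$, so the terms in \eqref{eq:Z} do not tend to zero. For the series \eqref{eq:series} the worst case can be found with its exact constant.

\begin{corollary}
\label{cor:worst}
For every fixed $r>0$, as $k\to\infty$,
\begin{equation}
\sup_{n\ge1,\ 0<p<1}\frac{R_k}{f_r(n)}\sim
\frac{(k\log k)^r}{\Gamma(r+1)\sqrt{2\pi k}}\;2^{-k}.
\label{eq:worst}
\end{equation}
\end{corollary}

\begin{proof}
Only $n>k$ matters. By Theorem~\ref{thm:bin}, \eqref{eq:xibounds} and \eqref{eq:lower}, uniformly in $n$ and $p$,
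\[
\frac{R_k}{f_r(n)}\le(1+o(1))\frac{(2\log k)^r}{\Gamma(r+1)}\,V,\qquad
V=\eps_k\frac{(m+1)^{r+1}}m .
\]
Fix $0<\gamma<\frac12$ and put $y=2m/k$. We apply Lemma~\ref{lem:eps} in three ranges.

If $m\ge k\ge r$, then $\eps_k\le k!/m^k$ gives $V\le2^{r+1}k!\,k^{r-k}$. This is exponentially smaller than $2^{-k}$.

If $m\le k$ and $|y-1|>\gamma$, comparison with a geometric series gives $\PP(\Pi_m>k)\le\frac{k+2}2\PP(\Pi_m=k+1)$. Hence
\[
V\le2(k+1)^{r+1}2^{-k}\,\PP(\Pi_{2m}=k)\le2(k+1)^{r+1}2^{-k}(y\e^{1-y})^k,
\]
which is again exponentially smaller than $2^{-k}$, uniformly in this range.

If $|y-1|\le\gamma$, then $\PP(\Pi_m\le k)\to1$ uniformly. Since $\PP(\Pi_{2m}=j)\le(2\pi j)^{-1/2}$, equation \eqref{eq:epsP} gives
\[
V\le(1+o(1))\,(1+\gamma)^r(k/2)^r\,2^{-k}/\sqrt{2\pi k}.
\]
As $\gamma$ is arbitrary, the upper bound in \eqref{eq:worst} follows.

For the lower bound take $m=k/2$. Then $\xi\ge k-m=k/2$ by \eqref{eq:xi}. The first case of \eqref{eq:twoends}, applied to $R_1$, gives $f_r(n)\le(1+o(1))(k/2)^{-r}$ uniformly in $n$. As $n\to\infty$, $\eps_k$ tends to $\tilde\eps_k$, and by Stirling's formula
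\[
\tilde\eps_k\ge\sum_{j>k}2^{-j}\,\PP(\Pi_k=j)=(1+o(1))\,2^{-k}/\sqrt{2\pi k}.
\]
Inserting these estimates into \eqref{eq:main} completes the proof.
\end{proof}

\section{Convergent Expansion for Poisson Distribution}
\label{sec:poi}

Because the estimates of section~\ref{sec:bin} are uniform, the Poisson case follows by a passage to the limit. We mark the Poisson quantities with a tilde. Let $\tilde\bx_k$ be the zeros of the shifted Charlier polynomial $\tilde K_k$, defined by
\begin{equation}
\sum_{k\ge0}\tilde K_k(x)z^k=(1-z)^{x-1}\e^{mz}.
\label{eq:charlier}
\end{equation}
Note that $\tilde K_k(0)=e_k(m)$.

\begin{theorem}
\label{thm:poi}
For all real $r>0$ and $m>0$,
\begin{equation}
g_r=\sum_{k=1}^\infty\frac{m^k}{k!\,e_{k-1}(m)\,e_k(m)}\;D_r(\tilde\bx_{k-1},\tilde\bx_k).
\label{eq:seriesP}
\end{equation}
For $k\ge1$ the remainder after $k$ terms is
\begin{equation}
\tilde R_k=\theta\left(\frac1{e_k(m)}-\e^{-m}\right)\frac{(2\log(1+\tilde\xi))^r}{\Gamma(r+1)},
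\label{eq:mainP}
\end{equation}
where $\tilde\xi$ is the positive root of $\tilde\xi^2+(m+1-k)\tilde\xi=k$ and $\theta$ satisfies \eqref{eq:theta}. The bound \eqref{eq:explicit} holds for $\tilde R_k$. For fixed $r$ and $k\to\infty$, $\sup_{m>0}\tilde R_k/g_r$ is asymptotic to the right side of \eqref{eq:worst}.
\end{theorem}

\begin{proof}
Fix $k$ and $m$, put $p=m/n$ and let $n\to\infty$. All moments converge to the Poisson moments, and $f_r(n)\to g_r$. By \eqref{eq:K}, $K_k\to\tilde K_k$ with fixed leading coefficient. So $\tilde K_k$ is the orthogonal polynomial belonging to $\Pi_m$, and $\bx_k\to\tilde\bx_k$. Also $\xi\to\tilde\xi$ and $\eps_k\to\tilde\eps_k=1/e_k(m)-\e^{-m}$. Thus the first $k$ terms of \eqref{eq:series} tend to those of \eqref{eq:seriesP}, and \eqref{eq:main}--\eqref{eq:Dstar} pass to the limit. In particular \eqref{eq:explicit} shows that the series converges to $g_r$. The upper bound in Corollary~\ref{cor:worst} passes to the limit as well, and its lower bound was obtained in this very limit.
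\end{proof}

The inequalities of Corollary~\ref{cor:asym} carry over in the same way, with $q=1$. Differentiating \eqref{eq:charlier} at $x=0$ gives the sum of the reciprocal zeros, and hence an explicit form of the series for $r=1$.

\begin{corollary}
For $m>0$ put $\tau_k=e_k(m)^{-1}\sum_{j=0}^kH_{k-j}\,m^j/j!$. Then
\begin{equation}
g_1=\sum_{k=1}^\infty\frac{m^k(\tau_{k-1}+\tau_k)}{k!\,e_{k-1}(m)\,e_k(m)}
=\frac m{(m+1)^2}+\frac{m^2(3m^2+7m+5)}{(m+1)^2(m^2+2m+2)^2}+\cdots .
\end{equation}
\end{corollary}

For example, at $m=1$ the first five partial sums are $0.25$, $0.4$, $0.4609$, $0.4795$ and $0.4839$ to four decimals, while $g_1=0.4848\ldots$.

\section{General positive distributions}
\label{sec:gen}

Lemma~\ref{lem:quad}(c) defines a series with positive terms for every distribution on $\{0\}\cup[1,\infty)$ with positive mean and finite moments. In general its orthogonal polynomials have no explicit form. We can nevertheless bound the remainder under the condition
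\begin{equation}
\E\,u^X\le\e^{m(u-1)}\quad\text{for all }u>0,\qquad\text{where } m=\E X>0.
\label{eq:sub}
\end{equation}
If $0\le X_i\le1$, convexity gives $\E u^{X_i}\le1+(u-1)\E X_i$. So \eqref{eq:sub} holds for sums of independent variables with values in $[0,1]$, and it is preserved when a positive constant is added. It also holds for sums of negatively associated indicators, such as hypergeometric variables, for which $\E\prod_iu^{X_i}\le\prod_i\E u^{X_i}$ \cite{JP}.

\begin{theorem}
\label{thm:gen}
Let $r>0$ and $k\ge1$. Let $X$ take values in $\{0\}\cup[1,\infty)$ and satisfy \eqref{eq:sub}. Assume that $X$ is integer-valued or that $k\le m$. Then
\begin{equation}
0\le R_k\le C_r\sqrt k\,\tilde R_k,\qquad
\frac{R_k}{f_r}\le C_r\,(k\log(k+1))^r\,2^{-k},
\label{eq:gen}
\end{equation}
where $\tilde R_k$ is the Poisson remainder \eqref{eq:mainP} for the same mean. The order of the factor $\sqrt k$ is sharp: for each $k\ge5$ there is an integer-valued $X$ satisfying \eqref{eq:sub} with $R_k\ge\frac12\sqrt k\,\tilde R_k$.
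\end{theorem}

\begin{proof}
We may assume $k<N$. Put $\tilde\ell=\log(1+\tilde\xi)$. Passing to the limit in Lemma~\ref{lem:S} and in \eqref{eq:xibounds} gives $\sum_j1/\tilde x_{k,j}\le\tilde\ell/\log2$ and $\tilde\xi\ge k/(m+1)$. We use \eqref{eq:trial} with the Poisson nodes $\by=\tilde\bx_k$. By \eqref{eq:jensen},
\begin{equation}
R_k\le\frac{C_r}{e_k(m)^2}\,\E\bigl[\tilde K_k(X)^2(X^{-r}+\tilde\ell^{\,r});X\ge1\bigr].
\label{eq:gen1}
\end{equation}

Next we apply Parseval's identity to \eqref{eq:charlier}; for a related use of it in Poisson approximation see~\cite{ZH}. Let $z=\sqrt{k/m}\,\e^{\mathrm i\varphi}$ and
\[
\lambda=m|1-z|^2+1=m+k+1-2\sqrt{mk}\cos\varphi .
\]
If $x\ge1$, and either $x$ is an integer or $k\le m$, the function \eqref{eq:charlier} is analytic inside this circle and continuous up to it. Therefore
\begin{equation}
\tilde K_k(x)^2\le\Bigl(\frac mk\Bigr)^k\frac1{2\pi}\int_0^{2\pi}
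\e^{2m\operatorname{Re}z}\,(\lambda/m)^{x-1}\dd\varphi .
\label{eq:parseval}
\end{equation}
By \eqref{eq:sub}, $\E(\lambda/m)^X\le\e^{\lambda-m}$. For $x\ge1$ we have $x^{-r}\le(2/\lambda)^r+2^{\lambda/2-x}$, so \eqref{eq:sub} also gives
\[
\E[(\lambda/m)^XX^{-r};X\ge1]\le\e^{\lambda-m}\bigl\{(2/\lambda)^r+(2/\e)^{\lambda/2}\bigr\}
\le C_r\lambda^{-r}\e^{\lambda-m}.
\]
If $k\le m/4$, then $\lambda\ge(m+1)/4$ and $\tilde\ell\ge(\log2)/(m+1)$. Otherwise $\lambda\ge1$ and $\tilde\ell\ge\log\frac65$. In both cases $\lambda^{-r}\le C_r\tilde\ell^{\,r}$. Furthermore, $2m\operatorname{Re}z+\lambda-m=k+1$ and
\[
\frac1{2\pi}\int_0^{2\pi}\frac{\mathrm d\varphi}\lambda=\frac1\Delta,\qquad
\Delta=\sqrt{(m-k)^2+2(m+k)+1}.
\]
Inserting \eqref{eq:parseval} into \eqref{eq:gen1} and using Stirling's formula, we arrive at
\begin{equation}
R_k\le\frac{C_r\tilde\ell^{\,r}}{e_k(m)^2}\Bigl(\frac{\e m}k\Bigr)^k\frac m\Delta
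\le C_r\sqrt k\,\frac{\tilde\ell^{\,r}\,m^{k+1}}{e_k(m)^2\,k!\,\Delta}.
\label{eq:gen2}
\end{equation}

To compare this with $\tilde R_k$, write $\Pi=\Pi_m$ and
\[
\alpha=\E[k-\Pi\mid\Pi\le k],\qquad\beta=\E[\Pi-k-1\mid\Pi>k].
\]
We use the identity $\E[(\Pi-m)h(\Pi)]=m\E[h(\Pi+1)-h(\Pi)]$ three times. For $h$ the indicator of $\{j>k\}$ it gives
\[
\PP(\Pi\le k)\,\PP(\Pi>k)\,(\alpha+\beta+1)=m\,\PP(\Pi=k).
\]
For $h(j)=(k-j)_+$ and $h(j)=(j-k-1)_+$ it gives, with Jensen's inequality,
\[
\alpha^2+(m-k)\alpha\le m,\qquad\beta^2+(k+1-m)\beta\le m.
\]
Hence $\alpha,\beta\le|m-k|+\sqrt m$ and $\alpha+\beta+1\le3\Delta$. It follows that
\[
e_k(m)^2\,\tilde\eps_k=\e^m\,\PP(\Pi\le k)\,\PP(\Pi>k)\ge\frac{m^{k+1}}{3\,k!\,\Delta}.
\]
Now \eqref{eq:gen2} and \eqref{eq:mainP} give $R_k\le C_r\sqrt k\,\tilde\eps_k\tilde\ell^{\,r}\le C_r\sqrt k\,\tilde R_k$.

Expanding \eqref{eq:sub} at $u=1$ shows that $\E X^2\le m^2+m$. So $x_{1,1}=\E X^2/m\le m+1$, and $f_r\ge G_1\ge m/(m+1)^{r+1}$. For $k=1$ we have $\tilde\eps_1\le\min\{1,m\}$ and $\tilde\xi\le\min\{1,1/m\}$, so that
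\[
g_r=\frac m{(m+1)^{r+1}}+\tilde R_1\le\frac{C_r\,m}{(m+1)^{r+1}}\le C_rf_r.
\]
The second bound in \eqref{eq:gen} now follows from the first one, from $\tilde R_k\le g_r$ and from the last statement of Theorem~\ref{thm:poi}.

For sharpness fix $k\ge5$, put $A=\frac14(\e/(k+1))^{k+1}$ and $t=m(u-1)$, and define $X$ by
\[
\E\,u^X=1+t+\frac12\sum_{j=2}^k\frac{t^j}{j!}+At^{k+1}.
\]
For small $m$ this is a probability generating function with mean $m$. Indeed, for $0\le j\le k+1$ the coefficient of $u^j$ is asymptotic to a positive multiple of $m^j$ as $m\to0$. In particular $\PP(X=k+1)\sim Am^{k+1}$. We have $At^{k+1}\le\e^t/4$ for $t\ge2$ and $At^{k+1}\le t^2/4$ for $0\le t\le2$. In both cases $At^{k+1}\le\frac12(\e^t-1-t)$, which gives \eqref{eq:sub} for $u\ge1$. For $-m\le t\le0$ we have $\e^t-\E u^X=t^2/4+\mathcal O(|t|^3)\ge0$ when $m$ is small. So \eqref{eq:sub} holds for all $u>0$.

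The monic orthogonal polynomial minimizes $\E[XQ(X)^2]$ among monic $Q$ of degree $k$. Comparison with $\prod_{j\le k}(x-j)$ shows that the minimum is $\mathcal O(m^{k+1})$. The values of the minimizer at $1,\dots,k$ therefore tend to zero as $m\to0$. Hence $\bx_k\to(1,\dots,k)$ and $P_k(k+1)^2\to1$. Keeping only the contribution of $X=k+1$ in the second formula of Lemma~\ref{lem:quad}(a), we get $R_k\ge(1+o(1))Am^{k+1}D^*$. On the other hand, the Poisson limit of \eqref{eq:Dstar} gives $\tilde R_k\le\tilde\eps_kD^*\le m^{k+1}D^*/(k+1)!$. Thus
\[
\liminf_{m\to0}\frac{R_k}{\tilde R_k}\ge A\,(k+1)!\ge\frac{\sqrt{2\pi(k+1)}}4>\frac{\sqrt k}2 . \qedhere
\]
\end{proof}

For sums of independent indicators, Theorem~\ref{thm:gen} gives geometric convergence of the relative error, uniformly in the number of summands and in their success probabilities. Since this class contains the binomial distributions, Corollary~\ref{cor:worst} shows that the ratio $\frac12$ in \eqref{eq:gen} cannot be lowered for this series. We have not determined whether the factor $\sqrt k$ is needed within this smaller class.

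\end{document}
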